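\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\QQ}{\mathrm Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\ii}{\mathbf i}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ep}{\epsilon_n}
\newcommand{\post}{\Pi_n^{\mathrm{ABC}}}
\newcommand{\kpost}{\Pi_n^{\mathrm{ker}}}
\newcommand{\MMD}{\mathrm{MMD}_\mu}

\title{On minimax contraction and inconsistency in approximate Bayesian
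decompounding with kernel discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) with periodic summaries and a square-root Gaussian series prior is known to recover a compound Poisson jump density at the minimax rate when the intensity is below $\pi/2$. At large intensities these summaries do not identify the density. We restore identifiability by also requiring a kernel discrepancy between the two samples to be at most $n^{-\theta}$, where $0<\theta<1/2$, and ask whether this repairs the posterior. For densities of Sobolev smoothness $\alpha>d/2$ on $[0,1]^d$, the answer changes at the kernel Sobolev order $\sigma_\star=\theta(2\alpha+d)^2/d$. Rougher kernels give the minimax rate over every compact intensity interval. Smoother kernels, including all Gaussian kernels, give a posterior that is inconsistent in total variation at every density in the target class, once the intensity exceeds an explicit constant. Yet ABC with a Mat\'ern discrepancy alone is consistent, whatever its order. Adding summaries to a consistent ABC procedure can therefore make it inconsistent in a correctly specified model, even when the truth is the center of the prior.
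\end{abstract}

\section{Introduction}

\subsection{Approximate Bayesian decompounding}

In decompounding, each observation is the sum of a Poisson number of independent jumps. Neither the count nor the jumps are recorded, and the aim is to estimate the jump density $p_0$. The likelihood is an infinite series of convolutions, but the model is easy to simulate. It is thus a natural setting for approximate Bayesian computation (ABC), which keeps those prior draws whose simulated data resemble the observations.

\citet{Nguyen2026} studies this problem for jumps in $[0,1]^d$. The summaries in that work are the frequency of zero totals and the empirical trigonometric coefficients of the nonzero totals. The prior is the normalized square of a Gaussian series. For densities of smoothness $\alpha>d/2$ and intensities in a compact subset of $(0,\pi/2)$, the ABC posterior contracts at the minimax rate $n^{-\alpha/(2\alpha+d)}$.

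\subsection{Aliasing and kernel discrepancies}

At intensity $\beta$, periodic summaries see a Fourier coefficient $a_l(p)$ only through $e^{\beta a_l(p)}$. Two densities whose coefficients differ by integer multiples of $2\pi\ii/\beta$ cannot be distinguished, and we call them aliases. An example is the pair $1$ and $1+(4\pi/\beta)\sin(2\pi kx_1)$, for $\beta\ge4\pi$ and $k\in\mathbb N$.

The totals themselves carry no such ambiguity. This suggests keeping the summaries, which deliver the rate, and adding a comparison of the full samples to exclude the aliases. A standard choice is a maximum mean discrepancy (MMD) with a characteristic kernel, which separates any two distinct laws. Does every such kernel repair the posterior, and if not, which ones do?

\subsection{Main contributions}

Let the kernel comparison have tolerance $n^{-\theta}$, with $0<\theta<1/2$, and put
\begin{equation}\label{eq:star}
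 \sigma_\star=\frac{\theta(2\alpha+d)^2}{d}.
\end{equation}
Call a kernel rough if its spectral density decays more slowly than $|\xi|^{-2\sigma_\star}$, and smooth if it decays faster. There are three main results. As in \citet{Nguyen2026}, the constant in the summary tolerance is any sufficiently large number.

First, a rough kernel gives minimax contraction and minimax posterior mean risk, uniformly over an arbitrary compact intensity interval (Theorem~\ref{thm:rough}). If $\theta\ge1/4$, the energy distance is rough for all $\alpha>d/2$.

Second, a smooth kernel gives inconsistency (Theorem~\ref{thm:smooth}). For every density in the target class and every intensity above an explicit constant, the posterior probability of a fixed total variation ball around the truth tends to zero. This includes the uniform density, at which the prior is centered. Gaussian kernels are smooth for every $\theta$.

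Third, the periodic summaries cause this failure. If they are deleted, while the prior and the kernel comparison are left unchanged, the posterior is consistent for every Mat\'ern kernel (Theorem~\ref{thm:alone}).

The threshold has a short explanation. The prior probability of matching the summaries has logarithm of order $-K_n$, where $K_n\asymp n^{d/(2\alpha+d)}$. The constant in this exponent is better near an oscillating alias than near the truth. The oscillation itself, at frequency $k$, costs order $k^{2\alpha+d}$ in the exponent. Hence the prior favors aliases with $k\ll k_n=K_n^{1/(2\alpha+d)}$ and suppresses those with $k\gg k_n$. A kernel of Sobolev order $\sigma$ detects aliases up to frequency $n^{\theta/\sigma}$, and this frequency equals $k_n$ in order when $\sigma=\sigma_\star$.

\subsection{Relation to the literature}

The closest work is \citet{Nguyen2026}, from which we take the model, prior, summaries and synthetic sample size, as well as the method of bounding acceptance probabilities. \citet{GVS2015} obtain likelihood-based contraction in the Hellinger distance between laws of totals. \citet{NicklSohl2019} treat the jump density of a process on the circle, up to logarithmic factors, for intensities below $\pi$ per observation period. They also show by example that periodic data can fail to identify it. Our use of nonperiodic frequencies to fix a branch is a quantitative form of the distinguished logarithm used by \citet{VanEs2007}.

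Kernel and energy discrepancies were brought into ABC by \citet{Park2016} and \citet{Nguyen2020}. \citet{Legramanti2025} prove concentration in the discrepancy itself. \citet{Frazier2018} deduce concentration of a finite-dimensional parameter from injectivity and an inverse H\"older bound for the summary map. Extra summaries are known to increase the simulation cost \citep{Blum2010}, and summaries that do not separate two models can make model choice inconsistent \citep{Marin2014}. In our example the parameter is identified, and the failure concerns the ideal posterior, which has no Monte Carlo error.

Bayesian inconsistency goes back to \citet{Freedman1963}. \citet{Barron1999} construct a prior on oscillating densities whose posterior is weakly but not strongly consistent. We find similar behavior for a Gaussian series prior with the correct smoothness. Comparisons of Gaussian prior masses give lower bounds on posterior rates in \citet{Castillo2008}, and the effect of a fixed weight on a small-ball constant is computed by \citet{LifshitsNazarov2018}. Our weights oscillate faster as $n$ grows, and we compare them by a symmetry argument.

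\subsection{Manuscript outline}

Section~\ref{sec:prelim} specifies the procedure, and Section~\ref{sec:reduction} reduces its analysis to prior probabilities. Rough and smooth kernels are treated in Sections~\ref{sec:rough} and~\ref{sec:smooth}. Section~\ref{sec:discussion} records what remains open. Auxiliary results and proofs follow in the appendices.

\section{Technical preliminaries}\label{sec:prelim}

Let $\mathcal X=[0,1]^d$. Unmarked integrals and the norms $\nm\cdot_1$, $\nm\cdot_2$, $\nm\cdot_\infty$ of functions refer to $\mathcal X$. Translations are periodic, and $|\cdot|$ is the Euclidean norm. Write
\[
 \widehat f(\xi)=\int e^{\ii\xi^\top x}f(x)\,\mathrm dx,\qquad
 a_l(f)=\widehat f(2\pi l),\qquad
 \nm f_{\HH^a}^2=\sum_{l\in\mathbb Z^d}(1+|l|_\infty)^{2a}|a_l(f)|^2 .
\]
Let $\mathcal V_L$ be the real trigonometric polynomials with frequencies $|l|_\infty\le L$. This space has dimension $D_L=(2L+1)^d$ and orthogonal projection $P_L$. We often use, for $a>d/2$,
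\begin{equation}\label{eq:trig}
\begin{gathered}
 \nm{P_Lf}_\infty\le\sqrt{D_L}\nm f_2,\qquad
 \nm{(I-P_L)f}_2\le L^{-a}\nm f_{\HH^a},\\
 \nm{(I-P_L)f}_\infty\le CL^{d/2-a}\nm f_{\HH^a}.
\end{gathered}
\end{equation}

Let $\QQ_{\beta,p}$ be the law of the sum of a $\operatorname{Poisson}(\beta)$ number of independent jumps with density $p$ on $\mathcal X$. Its characteristic function is $\widehat\QQ_{\beta,p}=\exp\{\beta(\widehat p-1)\}$. The data $X=(X_1,\ldots,X_n)$ are iid from $\QQ_{\beta_0,p_0}$, with expectation $\EE_0$. We assume
\[
 \beta_0\in\mathcal I=[\underline\beta,\overline\beta],\qquad
 p_0\in\mathcal P=\Big\{p:\int p=1,\ m\le p\le M,\ \nm{p-1}_{\HH^\alpha}\le R\Big\},
\]
where $0<\underline\beta<\overline\beta<\infty$, $0<m<1<M$, $R>0$ and $\alpha>d/2$. By Sobolev embedding, $\mathcal P$ is equicontinuous. Set
\[
 s=\alpha+d/2,\qquad J=\lceil n^{1/(2s)}\rceil,\qquad K=K_n=D_{2J}-1,\qquad
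 \ep=J^{-\alpha}+\sqrt{K/n}.
\]
Then $\ep\asymp J^{-\alpha}\asymp n^{-\alpha/(2\alpha+d)}$, $\sqrt K\ep\to0$ and $\ep^2=o(n^{-1/2})$.

Let $\varphi_1=1,\varphi_2,\ldots$ be the real product trigonometric basis, ordered by the largest coordinate frequency $q_j$. The prior $\Pi_n$ is given by
\begin{equation}\label{eq:prior}
 p=T(1+W),\qquad T(g)=\frac{g^2}{\nm g_2^2},\qquad
 W=\Lambda\sum_{j=2}^{D_J}(1+q_j)^{-s}G_j\varphi_j .
\end{equation}
Here the $G_j$ are standard Gaussian, $\Lambda$ has a law $\nu$ on $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\beta$ has a density bounded away from zero on $\mathcal I$. These variables are independent. We regard priors and posteriors as laws of $(\beta,W)$, and write $\PP_\lambda$ for the law of $W$ given $\Lambda=\lambda$. Every draw satisfies $p\in\mathcal V_{2J}$, $p\le D_J$ and $\nm{1+W}_2\ge1$.

The summary $S$ of a sample is the sample average of
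\[
 \big(\mathbf 1\{x=0\},\ \mathbf 1\{x\ne0\}\varphi_2(x),\ \ldots,\ \mathbf 1\{x\ne0\}\varphi_{D_{2J}}(x)\big),
\]
a vector of length at most $\sqrt{K+1}$. A kernel is specified by a nonincreasing function $\mu:(0,\infty)\to[0,\infty)$ with $\int_{\mathbb R^d}\min(1,|\xi|^2)\mu(|\xi|)\,\mathrm d\xi<\infty$. Its discrepancy is
\[
 \MMD^2(\QQ,\QQ')=\int_{\mathbb R^d}|\widehat\QQ(\xi)-\widehat\QQ'(\xi)|^2\mu(|\xi|)\,\mathrm d\xi .
\]
Up to scaling, $\mu(t)=t^{-d-1}$ gives the energy distance, $\mu(t)=(1+t^2)^{-\sigma}$ gives the Mat\'ern kernel of Sobolev order $\sigma>d/2$, and $\mu(t)=e^{-t^2}$ gives the Gaussian kernel. Monotonicity and integrability always imply $\mu(t)\le Ct^{-d}$ for $t\ge1$.

For a proposed $(\beta,p)$, simulate an iid sample $Z$ of size $m_n=nD_J$ from $\QQ_{\beta,p}$. With $\mathbb P_Z$ and $\mathbb P_X$ the empirical measures, accept the proposal if
\begin{equation}\label{eq:accept}
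 |S(Z)-S(X)|\le A\ep\qquad\text{and}\qquad
 \MMD(\mathbb P_Z,\mathbb P_X)\le\delta_n=n^{-\theta}.
\end{equation}
The ideal posterior $\post(\cdot\mid X)$ is the law of the proposal given acceptance. The choice $\mu=0$ is the procedure of \citet{Nguyen2026}. We write $\kpost(\cdot\mid X)$ when only the second comparison is made. If acceptance has probability zero, either posterior is the point mass at $(\underline\beta,W=0)$.

The population versions of the two distances in \eqref{eq:accept} are $\dd$ and $\Delta$, where
\begin{align*}
 \dd(\beta,p)^2&=|e^{-\beta}-e^{-\beta_0}|^2+\sum_{0<|l|_\infty\le2J}\big|F_\beta(a_l(p))-F_{\beta_0}(a_l(p_0))\big|^2,\\
 \Delta(\beta,p)&=\MMD(\QQ_{\beta,p},\QQ_{\beta_0,p_0}),\qquad F_\beta(z)=e^{-\beta}(e^{\beta z}-1).
\end{align*}
For $|z|\le1$, differentiation gives
\begin{equation}\label{eq:F}
 |F_\beta'(z)|\le\beta,\qquad|\partial_\beta F_\beta(z)|\le(1+\beta)|z|.
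\end{equation}
Also $\widehat\QQ_{\beta,p}=e^{\psi}\widehat\QQ_{\beta_0,p_0}$, where
\begin{equation}\label{eq:psi}
 \psi=\beta(\widehat p-\widehat p_0)+(\beta-\beta_0)(\widehat p_0-1).
\end{equation}
Put $\nm f_\mu^2=\int_{\mathbb R^d}|\widehat f(\xi)-\widehat f(0)|^2\mu(|\xi|)\,\mathrm d\xi$, so that $\nm f_\mu\le C\nm f_1$. By \eqref{eq:F}, and since the exponential is $1$-Lipschitz on the left half-plane,
\begin{equation}\label{eq:forward}
\begin{gathered}
 e^{-\overline\beta}|\beta-\beta_0|\le\dd(\beta,p)\le C(|\beta-\beta_0|+\nm{p-p_0}_2),\\
 \Delta(\beta,p)\le C(|\beta-\beta_0|+\nm{p-p_0}_\mu).
\end{gathered}
\end{equation}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $\lambda$. Inequalities involving $n$ are asserted for all sufficiently large $n$. We put $\ell_n=\lceil\log n\rceil$ and $k_n=K^{1/(2s)}$. By \eqref{eq:star},
\begin{equation}\label{eq:kn}
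 k_n^{-\sigma_\star}\asymp\delta_n,\qquad k_n=o(J).
\end{equation}

\section{Local prior mass and reduction to prior probabilities}\label{sec:reduction}

For a density $q$ bounded above and away from zero, define
\[
 c_q=\int\sqrt q,\qquad g_q=\sqrt q/c_q,\qquad w_q=2c_q\sqrt q .
\]
Then $\int g_q=1$ and $T(g_q)=q$. Up to an operator of rank one, the derivative of $T$ at $g_q$ is multiplication by $w_q$. We use the subscript $0$ when $q=p_0$. The first result is a prior-mass bound that keeps track of this weight.

\begin{proposition}[Weighted local prior mass]\label{prop:mass}
Let $q=q_n$ be densities lying between fixed constants $0<m'<M'$, with $\sup_{|y|\le1/J}\nm{q(\cdot+y)-q}_\infty\to0$. Suppose that $u=u_n\in\mathcal V_J$ satisfy $\int u=1$ and, for a bounded sequence $\eta_n$,
\[
 \nm u_{\HH^s}\le\eta_n\sqrt K,\qquad\nm{u-g_q}_2\le\eta_n\ep,\qquad\nm{u-g_q}_\infty\to0 .
\]
For every fixed $t>0$ there are compact sets $\mathcal B_n$ such that, uniformly in $\lambda$,
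\[
 \PP_\lambda(W\in\mathcal B_n)\ge e^{-\{C\eta_n^2+o(1)\}K}\,\PP_\lambda(\nm{w_qW}_2\le t\ep).
\]
Uniformly over $W\in\mathcal B_n$, the density $p=T(1+W)$ satisfies
\[
 \nm{p-q}_2\le\{t+C\eta_n+o(1)\}\ep,\qquad
 \nm{P_{\ell_n}(p-q)}_2=o(\ep),\qquad\nm{p-q}_\mu=o(\delta_n).
\]
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:reduction}.\end{proof}

\begin{proposition}[Reduction to prior probabilities]\label{prop:reduction}
There are constants $B,A_0,\kappa,c>0$ and events $\mathcal E_n$ of probability at least $1-e^{-n^c}$ with the following property, uniformly over $\mathcal I\times\mathcal P$. For $A\ge A_0$, put
\[
 \mathcal A^-=\{\dd\le(A-B)\ep,\ \Delta\le\delta_n/2\},\qquad
 \mathcal A^+=\{\dd\le(A+B)\ep,\ \Delta\le2\delta_n\}.
\]
Then $\Pi_n(\mathcal A^-)\ge e^{-\kappa K}$. On $\mathcal E_n$, the acceptance probability is at least $\Pi_n(\mathcal A^-)/2$, and every Borel set $\mathcal C$ satisfies
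\begin{equation}\label{eq:ratio}
 \post(\mathcal C\mid X)\le\frac{2\Pi_n(\mathcal C\cap\mathcal A^+)}{\Pi_n(\mathcal A^-)}+e^{-K}.
\end{equation}
The same holds for $\kpost$ after the constraints on $\dd$ are removed from $\mathcal A^\pm$.
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:reduction}.\end{proof}

The constant $B$ does not depend on $A$. The ratio of the two summary radii is therefore close to one for large $A$.

\section{Minimax contraction with rough kernels}\label{sec:rough}

\subsection{Stability of the two comparisons}

The summaries can be inverted stably once the branch of the logarithm is known. The kernel comparison determines that branch at all frequencies it can resolve.

\begin{proposition}[Stability and choice of branch]\label{prop:stability}
The following hold uniformly over $\beta,\beta_0\in\mathcal I$, $p_0\in\mathcal P$ and densities $p\in\mathcal V_{2J}$.
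\begin{enumerate}
\item If $\beta\sup_l|a_l(p-p_0)|\le b$ for a fixed $b<2\pi$, then $\nm{p-p_0}_2\le C_b\{\dd(\beta,p)+\ep\}$.
\item There is $c>0$ such that, if $t\ge1$ and $\Delta(\beta,p)^2<c\mu(t+1)$, then
\[
 \sup_{|\xi|\le t}|\psi(\xi)|\le1,\qquad
 \int_{|\xi|\le t}|\psi(\xi)|^2\,\mathrm d\xi\le C\Delta(\beta,p)^2/\mu(t).
\]
\end{enumerate}
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:rough}.\end{proof}

\subsection{Posterior upper bound and optimality}

\begin{theorem}[Minimax contraction at every intensity]\label{thm:rough}
Suppose that $t^{2\sigma_\star}\mu(t)\to\infty$ as $t\to\infty$. For every $A\ge A_0$ there are $C,c>0$ such that
\[
 \sup_{\mathcal I\times\mathcal P}\EE_0\,\post\{\nm{p-p_0}_2>C\ep\mid X\}\le e^{-n^c}.
\]
The posterior mean $\overline p_n$ satisfies $\sup_{\mathcal I\times\mathcal P}\EE_0\nm{\overline p_n-p_0}_2^2\le Cn^{-2\alpha/(2\alpha+d)}$.
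\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:rough}.\end{proof}

Every estimator based on $X$ has maximal squared risk at least $cn^{-2\alpha/(2\alpha+d)}$ over $\mathcal I\times\mathcal P$ \citep[Theorem~5.10]{Nguyen2026}. That theorem is stated for $\overline\beta<\pi/2$, but its proof uses only Assouad's lemma at one intensity and the inequality $\mathrm{KL}(\QQ_{\beta,p},\QQ_{\beta,q})\le\beta\,\mathrm{KL}(p,q)$, which holds for all $\beta>0$. The rate in Theorem~\ref{thm:rough} is thus minimax.

The condition on the kernel can be exchanged for a condition on the prior.

\begin{corollary}[Priors restricted to a Sobolev ball]\label{cor:ball}
Condition $\Pi_n$ on $\nm p_{\HH^\alpha}\le R'$, where $R'$ is sufficiently large. Then the conclusions of Theorem~\ref{thm:rough} hold for every strictly positive $\mu$.
\end{corollary}
\begin{proof}Deferred to Appendix~\ref{app:rough}.\end{proof}

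\section{Inconsistency with smooth kernels}\label{sec:smooth}

\subsection{Oscillating aliases}

We return to the prior \eqref{eq:prior}. Put $r=\lfloor\sigma_\star\rfloor$, fix $(\beta_0,p_0)\in\mathcal I\times\mathcal P$, and consider the conditions
\begin{equation}\label{eq:smooth}
 \lim_{t\to\infty}t^{2\sigma_\star}\mu(t)=0,\qquad
 \beta_0\min p_0>4\pi(r^2-r+2).
\end{equation}
The second holds for all $p_0\in\mathcal P$ when $\beta_0>4\pi(r^2-r+2)/m$.

\begin{proposition}[Aliases undetected by the kernel]\label{prop:alias}
Under \eqref{eq:smooth}, there are mean-zero trigonometric polynomials $f_n$ of degree $o(k_n)$ such that $p_\pm=p_0\pm f_n$ satisfy:
\begin{enumerate}
\item $m'\le p_\pm\le2M$ for a fixed $m'>0$;
\item $\beta_0a_l(f_n)\in2\pi\ii\mathbb Z$ for all $l$, and $\nm{f_n}_\mu=o(\delta_n)$;
\item $c_{p_\pm}\le(1-\gamma)c_0$ for both signs, where $\gamma=\frac12\pi^2\overline\beta^{-2}(2M)^{-3/2}$.
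\end{enumerate}
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{app:smooth}.\end{proof}

Since $p_++p_-=2p_0$, for each $h$ one of the integrals $\int p_\pm h^2$ is at most $\int p_0h^2$. Part (iii) therefore gives
\begin{equation}\label{eq:gain}
 \min\{\nm{w_{p_+}h}_2,\nm{w_{p_-}h}_2\}\le(1-\gamma)\nm{w_0h}_2
 \qquad\text{for every }h .
\end{equation}
A perturbation of the square root thus moves one of the two aliases less than it moves the truth, by a fixed factor. Log-concavity turns this factor into an exponential gain in prior mass.

\subsection{Posterior inconsistency}

\begin{theorem}[Inconsistency at every density]\label{thm:smooth}
There is $A_1<\infty$, not depending on $(\beta_0,p_0)$, such that the following holds. Under \eqref{eq:smooth}, for every $A\ge A_1$ and every $\eta<2\pi/\beta_0$, there is $c>0$ with
\[
 \EE_0\,\post\{\nm{p-p_0}_1\le\eta\mid X\}\le e^{-n^c}.
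\]
If $\mu=0$, it suffices that $\beta_0\min p_0>4\pi$.
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:smooth}.\end{proof}

The same bound holds for $\nm\cdot_2$, which dominates $\nm\cdot_1$. When $\mu>0$, the parameter is nevertheless identified. Indeed, $\Delta(\beta,p)=0$ forces $\psi=0$ by continuity, and letting $|\xi|\to\infty$ in \eqref{eq:psi} gives $\beta=\beta_0$ and then $p=p_0$.

\subsection{The kernel comparison alone}

\begin{theorem}[Consistency without the summaries]\label{thm:alone}
Suppose that $\mu(t)\asymp(1+t)^{-2\sigma}$ for some $\sigma>d/2$. For every $0<\zeta<\theta(\alpha-d/2)/(\sigma+\alpha)$ there is $c>0$ such that
\[
 \sup_{\mathcal I\times\mathcal P}\EE_0\,\kpost\{\nm{p-p_0}_2>n^{-\zeta}\mid X\}\le e^{-n^c}.
\]
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:smooth}.\end{proof}

For example, let $d=\alpha=1$ and $\theta=1/3$, so that both tolerances have the order of the minimax rate and $\sigma_\star=3$. The Mat\'ern-$3/2$ and Mat\'ern-$7/2$ kernels have orders $2$ and $4$, and each is consistent on its own. Adding the periodic summaries makes the first minimax at all intensities. It makes the second inconsistent at $p_0=1$ whenever $\beta_0>32\pi$.

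\subsection{Monte Carlo approximations}

Suppose rejection ABC uses $N_n$ proposals, with $N_ne^{-\kappa K}\to\infty$. On $\mathcal E_n$, no proposal is accepted with probability at most $\exp(-N_ne^{-\kappa K}/2)$. Otherwise the accepted draws are iid from the ideal posterior. As in \citet[Theorem~3.4]{Nguyen2026}, the expected empirical posterior probabilities of the sets in Theorems~\ref{thm:rough}, \ref{thm:smooth} and~\ref{thm:alone} tend to zero. In particular, further simulation does not remove the inconsistency.

\section{Discussion}\label{sec:discussion}

Identification of the parameter does not settle the choice of an ABC discrepancy in this model. Matching many summaries confines the posterior to a set of exponentially small prior probability. The prior can then strongly favor one part of that set over another. The kernel must distinguish all parts that the prior does not itself suppress, and \eqref{eq:star} states when it does. Corollary~\ref{cor:ball} gives the alternative remedy of suppressing them through the prior.

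Several cases remain open. We do not treat kernels for which $t^{2\sigma_\star}\mu(t)$ tends neither to zero nor to infinity, or tolerance constants below $A_0$ and $A_1$ in the respective theorems. The intensity bound in \eqref{eq:smooth} is sufficient, and we do not claim that it is sharp. Theorem~\ref{thm:smooth} does not determine the behavior of the posterior mean, in which different aliases might cancel. Finally, the constants in the proofs depend exponentially on $\overline\beta$, so the results do not predict the sample size at which the effect becomes visible.

\appendix

\section{Auxiliary results}

We use the following classical facts. Let $\mathcal S$ be a closed symmetric convex subset of the mean-zero part of $\mathcal V_J$, and let $v$ belong to that space. The Cameron--Martin norm of $v$ is $\nm v_{\HH^s}/\lambda$, and
\begin{equation}\label{eq:shift}
 e^{-\nm v_{\HH^s}^2/(2\lambda^2)}\PP_\lambda(W\in\mathcal S)\le\PP_\lambda(W\in v+\mathcal S)\le\PP_\lambda(W\in\mathcal S).
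\end{equation}
The right side is Anderson's inequality. Gaussian measures are log-concave, so $t\mapsto\log\PP_\lambda(W\in t\mathcal S)$ is concave on $(0,\infty)$. The Khatri--\v Sid\'ak inequality states that $\PP_\lambda(\mathcal S\cap\mathcal S')\ge\PP_\lambda(\mathcal S)\PP_\lambda(\mathcal S')$ when $\mathcal S'$ is a symmetric slab. These facts are collected in \citet{LiShao2001}.

We also use Moser's composition estimate: for $a>d/2$ and $0<m'\le q\le M'$,
\begin{equation}\label{eq:moser}
 \nm{\sqrt q}_{\HH^a}\le C(a,d,m',M')\nm q_{\HH^a}.
\end{equation}
This is \citet[Theorem~2.87]{BCD2011}, applied to a smooth function that vanishes at zero and equals the square root on $[m',M']$, and transferred to the torus by localization. In particular, $g_0$ is bounded in $\HH^\alpha$ uniformly over $\mathcal P$.

\begin{lemma}[Gaussian series estimates]\label{lem:gauss}
Uniformly in $\lambda\in[\lambda_-,\lambda_+]$:
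\begin{enumerate}
\item For each fixed $t>0$ there is $c_t>0$ such that
$e^{-Ct^{-d/\alpha}K}\le\PP_\lambda(\nm W_2\le t\ep)\le e^{-c_tK}$, with $C$ independent of $t$.
\item For $0\le a<\alpha$, $\EE_\lambda\nm{(I-P_L)W}_{\HH^a}^2\le CL^{2a-2\alpha}$. For fixed $\eta>0$ and all large $L$,
$\PP_\lambda(\nm{(I-P_L)W}_{\HH^a}>\eta)\le\exp(-cL^{2s-2a})$.
\item If $\mathcal S$ is as above, $\nm w_\infty\le C$, and $U$ is an orthogonal projection of rank $\varrho\le n$, then
$\PP_\lambda(W\in\mathcal S,\ \nm{U(wW)}_2\le1/n)\ge e^{-C\varrho\log n}\PP_\lambda(W\in\mathcal S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau_j=\lambda(1+q_j)^{-s}$ and $\tau=\lambda(1+L)^{-s}$. For the lower bound in (i), we may replace $W$ by the untruncated series. When $q_j\le L$, the $\mathrm N(0,\tau_j^2)$ density is at least $\tau/\tau_j$ times the $\mathrm N(0,\tau^2)$ density, and $\sum_{q_j\le L}\log(\tau_j/\tau)\le CL^d$. Both $D_L\tau^2$ and $\sum_{q_j>L}\tau_j^2$ are $O(L^{-2\alpha})$. Markov's inequality for the two independent blocks gives $\PP_\lambda(\nm W_2\le CL^{-\alpha})\ge e^{-CL^d}/4$. Take $L=\lceil(C/(t\ep))^{1/\alpha}\rceil$.

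For the upper bound, take $L=\lfloor\vartheta J\rfloor$, with $\vartheta<1$ so small that $\tau^2(D_L-1)\ge2t^2\ep^2$. The event then forces a chi-square variable with $D_L-1$ degrees of freedom to be at most half its mean. This has probability at most $e^{-cD_L}$.

The expectation in (ii) is a direct sum over coordinates. The largest coordinate variance in $\HH^a$ is $O(L^{2a-2s})$, so Gaussian concentration gives the tail bound.

For (iii), let $e_1,\ldots,e_\varrho$ be an orthonormal basis of the range of $U$. Each slab $\{|\int wWe_j|\le n^{-2}\}$ has probability at least $cn^{-2}$. Apply the Khatri--\v Sid\'ak inequality $\varrho$ times.
\end{proof}

Divide $\mathcal X$ into $N^d$ congruent cubes. Let $\mathcal U_N$ be the functions that are polynomials of degree at most $j_0$ on each cube, where $j_0$ is a fixed large integer. Let $U_N$ be the orthogonal projection onto $\mathcal U_N$, and $\mathcal U_N^0$ the mean-zero subspace.

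\begin{lemma}[Piecewise polynomial approximation]\label{lem:poly}
For $\phi\in\mathcal U_N$ and square-integrable $f$:
\begin{enumerate}
\item $\nm{\phi(\cdot+y)-\phi}_2\le C(N|y|)^{1/2}\nm\phi_2$.
\item $\nm{P_Lf}_2\le\nm{U_Nf}_2+C(L/N)\nm f_2$.
\item If $\mu(t)\le Ct^{-2\sigma}$ for $t\ge1$, with $0<\sigma\le j_0$, then $\nm f_\mu\le C\nm{U_Nf}_2+CN^{-\sigma}\nm f_2$. The value $\sigma=d/2$ is always allowed.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we may assume $N|y|\le1$. On each cube, $|\phi|$ and $|\nabla\phi|/N$ are bounded by a constant times the root mean square of $\phi$ on that cube. A proportion $O(N|y|)$ of each cube crosses its boundary under the translation. Use the first bound there and the gradient bound elsewhere.

The Poincar\'e inequality on each cube shows that $(I-U_N)P_L$ has norm at most $CL/N$. Its adjoint has the same norm, which proves (ii).

For (iii), it suffices to bound $\nm{f_1}_\mu$ for $f_1=(I-U_N)f$. If $|\xi|\le1$, Taylor expansion on each cube gives $|\widehat f_1(\xi)|\le C(|\xi|/N)^{j_0+1}\nm f_2$. The frequencies $|\xi|>1$ contribute at most a constant times the $H^{-\sigma}(\mathbb R^d)$ norm of $f_1$, extended by zero. By duality this is at most $CN^{-\sigma}\nm f_2$. Indeed, $\nm{(I-U_N)h}_2\le CN^{-\sigma}\nm h_{H^\sigma(\mathbb R^d)}$ by the Bramble--Hilbert lemma and interpolation.
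\end{proof}

\begin{lemma}[The normalized-square map]\label{lem:square}
Let $q$ be a density with $0<m'\le q\le M'$, and put $\dot T_qh=w_qh-q\int w_qh$. The constants below depend on $q$ only through $m'$ and $M'$.
\begin{enumerate}
\item If $\int h=0$ and $\nm h_\infty\le1$, then $T(g_q+h)=q+\dot T_qh+\rho$, where $\nm\rho_2\le C\nm h_\infty\nm h_2$ and $\nm\rho_1\le C\nm h_2^2$.
\item Let $q,N,L$ depend on $n$, with $N/L\to0$ and $\sup_{|y|\le1/L}\nm{q(\cdot+y)-q}_\infty\to0$. There is a linear map $\mathcal R$ from $\mathcal U_N^0$ to the mean-zero part of $\mathcal V_L$ such that $U_N\dot T_q\mathcal R\phi=\phi$ and $\nm{\mathcal R\phi}_2\le C\nm\phi_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square gives
\[
 T(g_q+h)-q=\frac{\dot T_qh+c_q^2(h^2-q\nm h_2^2)}{1+\int w_qh+c_q^2\nm h_2^2}.
\]
The denominator equals $c_q^2\nm{g_q+h}_2^2\ge m'$ and differs from one by $O(\nm h_2)$. This proves (i).

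For (ii), put $\mathcal R_0\phi=\phi/w_q-g_q\int\phi/w_q$. This function has mean zero, and $\dot T_q\mathcal R_0\phi=\phi$ because $\dot T_qg_q=0$. Jackson's inequality and Lemma~\ref{lem:poly}(i) give
\[
 \nm{(I-P_L)\mathcal R_0\phi}_2\le C\sup_{|y|\le1/L}\nm{(\mathcal R_0\phi)(\cdot+y)-\mathcal R_0\phi}_2\le o(1)\nm\phi_2 .
\]
So the operator $V=U_N\dot T_qP_L\mathcal R_0$ on $\mathcal U_N^0$ differs from the identity by $o(1)$ in norm. Take $\mathcal R=P_L\mathcal R_0V^{-1}$.
\end{proof}

\section{Proofs for the reduction}\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Apply Lemma~\ref{lem:square}(ii) with $L=J$ and $N=\lceil J/\log^2n\rceil$, and put $v=u-\mathcal RU_N\dot T_q(u-g_q)$. Then $\int v=1$ and $U_N\dot T_q(v-g_q)=0$. Since $v-u\in\mathcal V_J$ has norm at most $C\eta_n\ep$,
\[
 \nm v_{\HH^s}\le C\eta_n\sqrt K,\qquad\nm{v-g_q}_2\le C\eta_n\ep,\qquad\nm{v-g_q}_\infty\to0 .
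\]
Set $\mathcal B_n=v-1+\mathcal S$, where
\[
 \mathcal S=\Big\{h\in\mathcal V_J:\int h=0,\ \nm{w_qh}_2\le t\ep,\ \nm{U_N(w_qh)}_2\le1/n\Big\}.
\]
The probability bound follows from \eqref{eq:shift} and Lemma~\ref{lem:gauss}(iii), because $N^d\log n=o(K)$.

For $h\in\mathcal S$ we have $\nm h_2=O(\ep)$, $\nm h_\infty\to0$ and $|\int w_qh|\le1/n$. Lemma~\ref{lem:square}(i) gives $T(v+h)-q=f+\rho$, where $f=\dot T_q(v-g_q+h)$ and
\[
 \nm f_2\le(t+C\eta_n)\ep+C/n,\quad\nm{U_Nf}_2\le C/n,\quad
 \nm\rho_2=o(\ep),\quad\nm\rho_1=O(\ep^2).
\]
The first two claims follow, using Lemma~\ref{lem:poly}(ii) and $\ell_n/N\to0$. Finally, Lemma~\ref{lem:poly}(iii) with $\sigma=d/2$ gives
\[
 \nm{f+\rho}_\mu\le C(n^{-1}+N^{-d/2}\ep+\ep^2)\le Cn^{-1/2}(\log n)^d=o(\delta_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Apply Proposition~\ref{prop:mass} along an arbitrary sequence of truths, with $q=p_0$, $u=P_Jg_0$ and $t=1$. By \eqref{eq:trig} and \eqref{eq:moser}, $\eta_n$ may be a constant that does not depend on the sequence. By Lemma~\ref{lem:gauss}(i), the set
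\begin{equation}\label{eq:local}
 \{W\in\mathcal B_n,\ |\beta-\beta_0|\le1/n\}
\end{equation}
has prior mass at least $e^{-\kappa K}$. On it, \eqref{eq:forward} gives $\dd\le C_1\ep$ and $\Delta\le\delta_n/2$.

We use the following Bernstein inequality in a separable Hilbert space \citep{PS1986}. If $Y_1,\ldots,Y_k$ are independent and centered, with $\EE\nm{Y_i}^j\le j!H^j/2$ for all $j\ge2$, then
\begin{equation}\label{eq:bern}
 \PP\Big(\Big\lVert k^{-1}\sum_iY_i\Big\rVert>x\Big)\le2\exp\Big\{-\frac{kx^2}{2H^2+2Hx}\Big\}.
\end{equation}
The discrepancy $\MMD$ is the distance between means of the feature $x\mapsto(e^{\ii\xi^\top x}-1)_\xi$ in $L^2(\mu(|\xi|)\,\mathrm d\xi)$. The norm of this feature is subadditive in $x$ and bounded on $\mathcal X$. At a total, it is therefore at most a constant times the Poisson count. Thus \eqref{eq:bern} applies with $H=O(1)$, uniformly in $(\beta,p)$. For the summary $S$ it applies with $H=O(\sqrt K)$. Since $m_n\asymp nK$, there is a constant $B_2$ such that
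\[
 |S(Z)-\EE S(Z)|\le B_2\ep,\qquad\MMD(\mathbb P_Z,\QQ_{\beta,p})\le\delta_n/4,
\]
except with probability at most $2e^{-cB_2^2K}+2e^{-cKn^{1-2\theta}}\le e^{-(\kappa+2)K}$.

Let $\mathcal E_n$ be the event that $|S(X)-\EE_0S(X)|\le B_1\ep$ and $\MMD(\mathbb P_X,\QQ_{\beta_0,p_0})\le\delta_n/4$. The second requirement fails with probability at most $2\exp(-cn^{1-2\theta})$. For the first we follow \citet[Proposition~5.5]{Nguyen2026}. Given a positive count, a total reduced modulo $\mathbb Z^d$ has density at most $M$. Hence the summary of one observation has variance at most $M$ in every unit direction. The scalar Bernstein inequality and a $1/2$-net of the sphere bound the failure probability by
\[
 2\cdot5^{K+1}\exp\{-cB_1^2K/(M+B_1\sqrt K\ep)\},
\]
which is at most $e^{-K}$ for a large constant $B_1$.

Put $B=B_1+B_2$ and $A_0=B+C_1$. On $\mathcal E_n$, the triangle inequality shows that a proposal in $\mathcal A^-$ is accepted with probability at least $1/2$. A proposal outside $\mathcal A^+$ is accepted with probability at most $e^{-(\kappa+2)K}$. This proves \eqref{eq:ratio}. Omitting the summary comparison gives the assertion for $\kpost$.
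\end{proof}

\section{Proofs for rough kernels}\label{app:rough}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
The entire function $(e^z-1)/z$ has no zero in $|z|\le b$. Under the hypothesis of (i), it follows that
\[
 |F_\beta(a_l(p))-F_\beta(a_l(p_0))|\ge e^{-2\overline\beta}|e^{\beta a_l(p-p_0)}-1|\ge c_b|a_l(p-p_0)|.
\]
By \eqref{eq:F}, replacing $F_\beta(a_l(p_0))$ by $F_{\beta_0}(a_l(p_0))$ changes the $\ell^2$ norm over $l$ by at most $C|\beta-\beta_0|\le C\dd$. Hence $\nm{P_{2J}(p-p_0)}_2\le C_b\dd$. The remaining part, $(I-P_{2J})p_0$, has norm at most $R\ep$.

For (ii), note that $\psi(0)=0$, $|\nabla\psi|\le2\overline\beta\sqrt d$, and
\begin{equation}\label{eq:cf}
 |\widehat\QQ_{\beta,p}-\widehat\QQ_{\beta_0,p_0}|\ge e^{-2\overline\beta}|e^\psi-1|\ge c|\psi|\qquad\text{wherever }|\psi|\le3/2 .
\end{equation}
Suppose that $|\psi|>1$ somewhere in $\{|\xi|\le t\}$. Then $|\psi|=1$ at some point of that ball. Around this point, $1/2\le|\psi|\le3/2$ on a ball of fixed radius at most one. By \eqref{eq:cf}, $\Delta^2\ge c\mu(t+1)$. This proves the first claim, and integrating the square of \eqref{eq:cf} proves the second.
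\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $L=\lceil Hk_n\rceil$ and $\mathcal G=\{\nm{(I-P_L)W}_2\le1/(2\overline\beta)\}$. By Lemma~\ref{lem:gauss}(ii), $\Pi_n(\mathcal G^c)\le e^{-(\kappa+2)K}$ for a large constant $H$. We show that $\nm{p-p_0}_2\le C\ep$ on $\mathcal G\cap\mathcal A^+$.

Write $g=1+W=g_1+g_2$, with $g_1=P_Lg$. Then
\begin{equation}\label{eq:split}
 p=\frac{g_1^2}{\nm g_2^2}+\frac{g_2(g+g_1)}{\nm g_2^2},\qquad g_1^2\in\mathcal V_{2L}.
\end{equation}
For $|l|_\infty>2L$, the Cauchy--Schwarz inequality gives $|a_l(p)|\le2\nm{g_2}_2\le1/\overline\beta$. Also $|a_l(p_0)|\le RL^{-\alpha}$, so $\beta|a_l(p-p_0)|\le2$.

For $|l|_\infty\le2L$, take $t=4\pi\sqrt dL$. The hypothesis on $\mu$ and \eqref{eq:kn} give $\delta_n^2/\mu(t+1)\to0$. Proposition~\ref{prop:stability}(ii) yields $|\psi(2\pi l)|\le1$. By \eqref{eq:psi} and \eqref{eq:forward},
\[
 \beta|a_l(p-p_0)|\le1+2|\beta-\beta_0|\le2 .
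\]
Proposition~\ref{prop:stability}(i) with $b=2$ now gives $\nm{p-p_0}_2\le C\ep$.

The contraction bound follows from \eqref{eq:ratio}. Since $\nm p_2^2\le D_J$ for every draw, Jensen's inequality bounds the risk of $\overline p_n$ by $C\ep^2+CD_Je^{-n^c}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
On the set \eqref{eq:local}, $\nm p_{\HH^\alpha}\le\nm{p_0}_{\HH^\alpha}+(1+2J)^\alpha\nm{p-p_0}_2\le C$. For $R'\ge C$, conditioning does not decrease the mass of this set, so Proposition~\ref{prop:reduction} remains valid. There is now a fixed $L$ such that every draw satisfies $\beta|a_l(p-p_0)|\le2$ for $|l|_\infty>2L$. Since $\mu(4\pi\sqrt dL+1)>0$, the rest of the preceding proof applies.
\end{proof}

\section{Proofs for smooth kernels}\label{app:smooth}

\begin{proof}[Proof of Proposition~\ref{prop:alias}]
There is a nonzero integer polynomial $Y(z)$, divisible by $(1-z)^r$, with $|Y|\le r^2-r+2$ on the unit circle. For $r\le1$, take $(1-z)^r$. For $r\ge2$, there are two different multisets $\{x_j\}$ and $\{y_j\}$ of nonnegative integers, of a common size at most $r(r-1)/2+1$, whose power sums agree up to degree $r-1$ \citep[Theorem~409]{HardyWright}. Take $Y(z)=\sum_j(z^{x_j}-z^{y_j})$.

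For $k\ge1$ and $z=e^{2\pi\ii x_1}$, define
\[
 f^{(k)}(x)=\frac{4\pi}{\beta_0}\operatorname{Im}\{z^kY(z)\}.
\]
This is $4\pi/\beta_0$ times a nonzero integer combination of sines. Hence $\beta_0a_l(f^{(k)})\in2\pi\ii\mathbb Z$ and $\nm{f^{(k)}}_2^2\ge8\pi^2/\overline\beta^2$. Also $\nm{f^{(k)}}_\infty\le4\pi(r^2-r+2)/\beta_0<\min p_0$, which gives (i).

For $k'\ge k$ and real $|y|\le\pi k$, the binomial theorem and partial fractions give
\[
 \int_0^1e^{\ii yx_1}z^{k'}(1-z)^r\,\mathrm dx_1
 =\frac{-\ii(e^{\ii y}-1)\,r!\,(2\pi)^r}{\prod_{j=0}^r\{y+2\pi(k'+j)\}}.
\]
Use this at $y=\pm\xi_1$ for each monomial of $Y(z)/(1-z)^r$. We obtain $|\widehat{f^{(k)}}(\xi)|\le C\min(1,|\xi|)k^{-r-1}$ for $|\xi|\le\pi k$. Plancherel's theorem handles the other frequencies, so
\[
 \nm{f^{(k)}}_\mu^2\le Ck^{-2r-2}+C\mu(\pi k)=o(k^{-2\sigma_\star}).
\]
By \eqref{eq:kn}, $k=\lceil\vartheta k_n\rceil$ gives $\nm{f^{(k)}}_\mu=o(\delta_n)$ for each fixed $\vartheta>0$. This remains true, with $k\to\infty$, if $\vartheta=\vartheta_n\to0$ slowly enough. Let $f_n=f^{(k)}$ for this choice. Then (ii) holds and the degree is $o(k_n)$.

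By Taylor's theorem,
\[
 \sqrt{p_0\pm f_n}\le\sqrt{p_0}\pm\frac{f_n}{2\sqrt{p_0}}-\frac{f_n^2}{8(2M)^{3/2}}.
\]
The integral of the middle term tends to zero by the Riemann--Lebesgue lemma. Thus $c_{p_\pm}\le c_0-2\gamma+o(1)$, and (iii) follows since $c_0\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose $A_1\ge A_0$ so that every $A\ge A_1$ satisfies
\[
 t_1:=A+B+2<t_2:=\frac{A-B-1}{1-\gamma}.
\]
From now on, constants may depend on $A$, $\eta$ and $(\beta_0,p_0)$. Put
\[
 b_0=F_{\beta_0}'(0)=\beta_0e^{-\beta_0},\qquad
 \Gamma_\lambda(t)=\PP_\lambda(b_0\nm{w_0W}_2\le t\ep).
\]
For a fixed $f\in\HH^\alpha$, dominated convergence gives
\begin{equation}\label{eq:fixed}
 \nm{(I-P_J)f}_2=o(\ep),\qquad\nm{P_Jf}_{\HH^s}=o(\sqrt K).
\end{equation}
This applies to both $p_0$ and $g_0$.

\emph{Prior mass near the aliases.} We check that Proposition~\ref{prop:mass} applies to $q=p_\pm$ with $\eta_n\to0$. The polynomial $f_n$ is bounded and has degree $o(k_n)$. Its Lipschitz constant is therefore $o(J)$, which gives the continuity hypothesis, and $\nm{f_n}_{\HH^s}=o(\sqrt K)$.

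Let $q'=P_Jp_0\pm f_n$. This is a density bounded above and away from zero. By \eqref{eq:fixed} and \eqref{eq:moser}, $\nm{g_{q'}}_{\HH^s}=o(\sqrt K)$. By \eqref{eq:trig}, $u=P_Jg_{q'}$ differs from $g_{q'}$ by $o(\ep)$ in $\nm\cdot_2$ and by $o(1)$ in $\nm\cdot_\infty$. The same bounds hold for $g_{q'}-g_q$, because $q\mapsto g_q$ is Lipschitz in both norms on densities between fixed positive bounds. So $u$ has the required properties.

Take $t=(A-B-1)/b_0$ and call the resulting sets $\mathcal B_n^\pm$. For $W\in\mathcal B_n^\pm$, Proposition~\ref{prop:alias}(ii) gives
\[
 F_{\beta_0}(a_l(p))-F_{\beta_0}(a_l(p_0))=e^{-\beta_0}e^{\beta_0a_l(p_0)}\{e^{\beta_0a_l(p-p_\pm)}-1\}.
\]
The modulus is at most $C|a_l(p-p_\pm)|$ for all $l$. For $|l|_\infty>\ell_n$ it is at most $\{b_0+o(1)\}|a_l(p-p_\pm)|$. Since $\nm{P_{\ell_n}(p-p_\pm)}_2=o(\ep)$, we get
\[
 \dd(\beta_0,p)\le\{A-B-1+o(1)\}\ep,\qquad
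 \nm{p-p_0}_\mu\le\nm{p-p_\pm}_\mu+\nm{f_n}_\mu=o(\delta_n).
\]
By \eqref{eq:F} and \eqref{eq:forward}, $(\beta,W)\in\mathcal A^-$ whenever $|\beta-\beta_0|\le1/n$. By \eqref{eq:gain},
\[
 \Gamma_\lambda(t_2)\le\PP_\lambda(\nm{w_{p_+}W}_2\le t\ep)+\PP_\lambda(\nm{w_{p_-}W}_2\le t\ep).
\]
For each $\lambda$, use the sign with the larger probability. Proposition~\ref{prop:mass} then gives
\begin{equation}\label{eq:den}
 \Pi_n(\mathcal A^-)\ge e^{-o(K)}\int\Gamma_\lambda(t_2)\,\nu(\mathrm d\lambda).
\end{equation}

\emph{Prior mass near the truth.} Let $\mathcal C=\{\nm{p-p_0}_1\le\eta\}$. All estimates in this step are uniform over $\mathcal C\cap\mathcal A^+$. There $\beta=\beta_0+O(\ep)$, so $\beta\sup_l|a_l(p-p_0)|\le\beta\eta\le b$ for a fixed $b<2\pi$. Proposition~\ref{prop:stability}(i) gives $\nm{p-p_0}_2=O(\ep)$.

For $|l|_\infty>\ell_n$, both $a_l(p)$ and $a_l(p_0)$ are uniformly $o(1)$. Hence
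\[
 F_\beta(a_l(p))-F_{\beta_0}(a_l(p_0))=\{b_0+o(1)\}a_l(p-p_0)+O(\ep|a_l(p_0)|).
\]
Take the $\ell^2$ norm over $\ell_n<|l|_\infty\le2J$, and use \eqref{eq:fixed} for the higher frequencies. This gives
\begin{equation}\label{eq:high}
 b_0\nm{(I-P_{\ell_n})(p-p_0)}_2\le\{A+B+o(1)\}\ep .
\end{equation}

By \eqref{eq:trig}, $\nm{p-p_0}_\infty\to0$. So $1+W$ has no zero, and it is positive because its integral is one. Therefore $1+W=g_p$, with $\nm{g_p-g_0}_2=O(\ep)$ and $\nm{g_p-g_0}_\infty\to0$. Put $h=1+W-P_Jg_0$. Lemma~\ref{lem:square}(i) and \eqref{eq:fixed} give $\nm{p-p_0-\dot T_0h}_2=o(\ep)$. After applying $I-P_{\ell_n}$, the rank-one term $p_0\int w_0h$ is also $o(\ep)$. By \eqref{eq:high}, $h$ belongs to the symmetric convex set
\[
 \mathcal S=\Big\{h\in\mathcal V_J:\int h=0,\ b_0\nm{(I-P_{\ell_n})(w_0h)}_2\le(A+B+1)\ep\Big\}.
\]
Anderson's inequality and Lemma~\ref{lem:gauss}(iii), with $U=P_{\ell_n}$, give
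\[
 \PP_\lambda(W\in P_Jg_0-1+\mathcal S)\le\PP_\lambda(W\in\mathcal S)\le e^{o(K)}\Gamma_\lambda(t_1).
\]
Consequently,
\begin{equation}\label{eq:num}
 \Pi_n(\mathcal C\cap\mathcal A^+)\le e^{o(K)}\int\Gamma_\lambda(t_1)\,\nu(\mathrm d\lambda).
\end{equation}

\emph{Comparison.} The weight $w_0$ is bounded above and away from zero. By Lemma~\ref{lem:gauss}(i), there are $c_1>0$ and then a fixed $t_3>t_2$ such that
\[
 \Gamma_\lambda(t_1)\le e^{-2c_1K},\qquad\Gamma_\lambda(t_3)\ge e^{-c_1K},
\]
uniformly in $\lambda$. Concavity of $\log\Gamma_\lambda$ yields
\[
 \log\frac{\Gamma_\lambda(t_2)}{\Gamma_\lambda(t_1)}\ge\frac{t_2-t_1}{t_3-t_1}\log\frac{\Gamma_\lambda(t_3)}{\Gamma_\lambda(t_1)}\ge\frac{t_2-t_1}{t_3-t_1}\,c_1K .
\]
With \eqref{eq:den}, \eqref{eq:num} and \eqref{eq:ratio}, this gives $\post(\mathcal C\mid X)\le e^{-cK}$ on $\mathcal E_n$, which proves the main assertion.

If $\mu=0$, the bound on $\nm{f_n}_\mu$ is automatic. We may then take $Y=1$ in the proof of Proposition~\ref{prop:alias}, which requires only $\beta_0\min p_0>4\pi$.
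\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alone}]
Choose $a\in(d/2,\alpha)$ with $\zeta<\theta(a-d/2)/(\sigma+\alpha)$. Put
\[
 N=\lceil\delta_n^{-1/(\sigma+\alpha)}\rceil,\qquad L=\lceil N\log n\rceil .
\]
Since $\theta/(\sigma+\alpha)<1/(2s)$, we have $L\le J$. The sets $\mathcal A^\pm$ now constrain only $\Delta$. All estimates are uniform over $\mathcal I\times\mathcal P$.

\emph{Prior mass.} Condition on $\Lambda$ and on $z=(I-P_L)W$. By Lemma~\ref{lem:gauss}(ii), with probability at least $1/2$ we have $\nm z_2\le CL^{-\alpha}$ and $\nm z_{\HH^a}\le1$. For such $z$, the function $h_0=z-(I-P_L)g_0$ satisfies $\nm{h_0}_2\le CL^{-\alpha}$ and $\nm{h_0}_\infty\to0$.

Take $\mathcal R$ from Lemma~\ref{lem:square}(ii) with $q=p_0$, and define a continuous map of $\mathcal U_N^0$ into itself by
\[
 \Psi(\phi)=\phi-U_N\{T(g_0+h_0+\mathcal R\phi)-p_0\}.
\]
On the ball $\nm\phi_2\le HL^{-\alpha}$, \eqref{eq:trig} gives $\nm{\mathcal R\phi}_\infty\to0$. Lemma~\ref{lem:square}(i) then gives
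\[
 \nm{\Psi(\phi)}_2\le\nm{\dot T_0h_0}_2+o(L^{-\alpha})\le\{C+o(1)\}L^{-\alpha},
\]
with $C$ independent of $H$. For $H=2C$, Brouwer's theorem supplies a fixed point $\phi_*$ in this ball. The function $g_*=g_0+h_0+\mathcal R\phi_*$ satisfies $U_N\{T(g_*)-p_0\}=0$ and $\nm{T(g_*)-p_0}_2\le CL^{-\alpha}$. By Lemma~\ref{lem:poly}(iii),
\[
 \nm{T(g_*)-p_0}_\mu\le CN^{-\sigma}L^{-\alpha}=o(\delta_n).
\]

Write $g_*=1+v+z$, where $v=P_Lg_0-1+\mathcal R\phi_*$. If $\nm{P_LW-v}_2\le1/n$, then $\nm{p-T(g_*)}_1\le4/n$. If also $|\beta-\beta_0|\le1/n$, then \eqref{eq:forward} gives $\Delta\le\delta_n/2$. Every point of this ball around $v$ has squared $\HH^s$ norm at most $CL^d$. The density of $P_LW$ on the ball is therefore at least $e^{-CL^d}$, and its volume is at least $e^{-CL^d\log n}$. Integrating over $z$, $\Lambda$ and $\beta$ gives
\[
 \Pi_n(\mathcal A^-)\ge e^{-CL^d\log n}.
\]

\emph{Sieve and inversion.} Let $\mathcal G=\{\nm{(I-P_N)W}_{\HH^a}\le1\}$. By Lemma~\ref{lem:gauss}(ii), $\Pi_n(\mathcal G^c)\le\exp(-cN^{2s-2a})$. Since $2s-2a>d$, we have $\Pi_n(\mathcal G^c)/\Pi_n(\mathcal A^-)\le e^{-n^c}$. By \eqref{eq:ratio}, it remains to show that $\nm{p-p_0}_2\le CN^{d/2-a}$ on $\mathcal G\cap\mathcal A^+$.

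Apply \eqref{eq:split} with $N$ in place of $L$. By \eqref{eq:trig}, $\nm{g_2}_\infty\le CN^{d/2-a}$, so
\begin{equation}\label{eq:tail}
 \nm{(I-P_{2N})p}_2+\nm{(I-P_{2N})p_0}_2\le CN^{d/2-a}.
\end{equation}
With $t=6\pi\sqrt dN+1$ we have $\Delta^2/\mu(t+1)\le CN^{-2\alpha}$. Proposition~\ref{prop:stability}(ii) gives $\int_{|\xi|\le t}|\psi|^2\le CN^{-2\alpha}$.

The derivatives of $\psi$ of each order are uniformly bounded. Approximate $\psi$ by its Taylor polynomial of degree $j-1$ on a ball of radius $\varrho\le1$ around $2\pi l$. Equivalence of norms on polynomials gives
\[
 |\psi(2\pi l)|\le C_j(\varrho^{-d/2}N^{-\alpha}+\varrho^j),\qquad|l|_\infty\le3N .
\]
For $\varrho=N^{-2(\alpha-a)/d}$ and a large fixed $j$, the right side is at most $CN^{-a}$.

By \eqref{eq:tail}, some $l$ with $2N<|l|_\infty\le3N$ satisfies $|a_l(p)|+|a_l(p_0)|\le CN^{-a}$. Evaluating \eqref{eq:psi} at $2\pi l$ gives $|\beta-\beta_0|\le CN^{-a}$. Using \eqref{eq:psi} once more, $|a_l(p-p_0)|\le CN^{-a}$ for all $|l|_\infty\le2N$. Thus $\nm{P_{2N}(p-p_0)}_2\le CN^{d/2-a}$, and \eqref{eq:tail} completes the proof.
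\end{proof}

\end{document}
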